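\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand\Real{\mathbb{R}}
\newcommand\CI{\mathit{CI}}
\newcommand\one{\mathbf{1}}
\newcommand\im{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{Min-Max Control Barrier Functions With Few Pieces: A Sharp Threshold For Generic Switched Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many affine pieces a control barrier function (CBF) needs in order to do better than constant control. Following Kamali, Berger and Sankaranarayanan, we consider switched affine systems with $n$ states and $m\geq2$ modes, and barriers for which, at each point of the zero level set, some mode decreases all active pieces. We prove that if $n\geq m+4$ and the system matrices lie outside a proper algebraic set, then the region of every such barrier with fewer than $n-m$ pieces is bounded by parallel hyperplanes or is invariant under one mode. For a convex unsafe set, any union of these regions contains only states that a constant mixture of the modes already keeps safe. Next, we show that the bound is sharp. On a nonempty open set of systems, $n-m$ pieces certify a state that every constant mixture drives into the unsafe set, and for $n=m+3$ two pieces do so. Finally, for even $n\geq m+4$, we construct an open set of systems on which a convex quadratic CBF certifies a given state. For almost every system in this set, no min barrier, max barrier or union of them certifies that state, whatever the number of pieces.
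\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We study the limits of piecewise affine control barrier functions (CBFs) for switched affine systems $\dot x=A_lx+b_l$, with $n$ states and $m\geq2$ modes. A CBF certifies that the states where it is non-positive can be kept away from an unsafe set~\cite{ames}. Kamali, Berger and Sankaranarayanan~\cite{kbs} synthesize CBFs that are maxima or minima of $k$ affine pieces. The iteration bound of their tree search is exponential in $n^2k^2$. They therefore propose to keep $k$ small, for instance $k=2$, and to obtain a large certified region as a union of many such barriers.

We show that this strategy meets an obstruction that no better search algorithm can remove. A barrier with few pieces is constant along a subspace of high dimension, so its corners are large affine subspaces. A few modes can guard all of such a corner only if their matrices satisfy algebraic equations. This leads to three results.

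\begin{enumerate}
\item \emph{A lower bound for almost every system} (Theorem~\ref{thm:main}, Corollary~\ref{cor:static}). Let $n\geq m+4$, let the matrices be generic, and let the unsafe set be convex. Then barriers with fewer than $n-m$ pieces certify only states that are safe under a constant mixture of the modes. This holds for all offsets $b_l$, all decay rates and any number of barriers in the union. It covers all continuous piecewise affine functions subject to the decrease condition of~\cite{kbs}.
\item \emph{Sharpness} (Theorem~\ref{thm:sharp}). The conclusion fails on a nonempty open set of systems once $n-m$ pieces are allowed. For $n=m+3$ it fails on such a set with two pieces.
\item \emph{No barrier of any size} (Theorem~\ref{thm:none}). For even $n\geq m+4$, we give a system and a state certified by a $32$-piece CBF. After almost any small perturbation of the system, no min, max or min-max barrier certifies that state, although a convex quadratic CBF still does.
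\end{enumerate}

For example, a generic two-mode system with $20$ states needs at least $18$ pieces in a single barrier to improve on constant mixtures against a convex unsafe set. The four benchmarks of~\cite{kbs} all have $m\geq n$, so the obstruction does not appear there.

\noindent\textit{Organization:} Section~\ref{sec:problem} states the problem. Section~\ref{sec:structure} develops the geometry of piecewise affine barriers, and Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:sharp} and~\ref{sec:none} give the two constructions.

\noindent\textit{Appendices:} Appendix~\ref{app:generic} contains the dimension counts behind genericity. Appendix~\ref{app:rank} contains a rank computation needed for sharpness.

\subsection{Related Work}

\noindent\textit{Nonsmooth Barriers and Unions:} Glotfelter et al.~\cite{glotfelter} introduced barriers built from minima and maxima. Unions of simple barriers are used in~\cite{kbs,wajid}, and more recently by Samanipour and Poonawala~\cite{samanipour} and by Jiang and Clark~\cite{jiang}. These works give synthesis and verification methods. We bound what the unions of~\cite{kbs} can certify.

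\noindent\textit{Lower Bounds for Certificates:} Ahmadi and Jungers~\cite{ahmadi} construct stable switched linear systems whose polyhedral Lyapunov functions need arbitrarily many pieces. Deciding whether a given number of pieces suffices is NP-hard for hybrid linear systems~\cite{berger}, and the existence of polyhedral invariants is undecidable for linear transition systems~\cite{monniaux}. These results rest on specially built instances, whereas Theorem~\ref{thm:main} applies to almost every system.

\noindent\textit{Non-Existence Results:} Blanchini and Savorgnan~\cite{blanchini} show that stabilizable switched systems may lack convex Lyapunov functions. De Sa and Ames~\cite{desa} give topological obstructions to smooth CBFs with compact safe sets. In Theorem~\ref{thm:none}, a smooth convex certificate exists, and the obstruction comes from the corners.

\noindent\textit{Sources of the Method:} For one linear mode, it is classical that the lineality space of an invariant polyhedron is an invariant subspace; see~\cite{castelan}. Lemma~\ref{lem:cover} replaces this fact when there are several modes. Its proof is the argument for Tarsi's lemma on minimal unsatisfiable formulas~\cite{aharoni}, with Rado's theorem~\cite{rado} in place of Hall's. Property (P1) below says that generic matrices expand subspaces. It is an instance of Schofield's dimension count~\cite{schofield}, which Reineke~\cite{reineke} used to obtain optimal dimension expanders. We claim no novelty for these tools, and include proofs in the form that we need.

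\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$, $e_j$ for the standard basis vectors and $\one$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and $C^\perp$ is the orthogonal complement of a subspace $C$. The set of probability vectors in $\Real^m$ is $\Delta$.

\section{Problem Statement}\label{sec:problem}

A switched affine system $\Pi$ consists of $m\geq2$ vector fields $f_l(x)=A_lx+b_l$ on $\Real^n$. We view it as a point of $\Real^{m(n^2+n)}$. For a \emph{mixture} $\mu\in\Delta$, put $f_\mu=\sum_l\mu_lf_l$ and $A_\mu=\sum_l\mu_lA_l$. A \emph{trajectory} solves $\dot x=f_{\mu(t)}(x)$ for some measurable $\mu(\cdot)$. The unsafe set $X_u$ is closed and nonempty.

\begin{defn}[Static Safety]
A state $x_0$ is \emph{statically safe} if, for some constant $\mu\in\Delta$, the solution of $\dot x=f_\mu(x)$ from $x_0$ avoids $X_u$ for all $t\geq0$.
\end{defn}

Let $\varphi_i(x)=c_i^\top x-d_i$ for $i\in[k]$. In~\cite{kbs}, the function $B=\max_i\varphi_i$ or $B=\min_i\varphi_i$ is a CBF with rate $\lambda$ for a nonempty initial set $X_0$ if
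\begin{description}
\item[(C1)] $B<0$ on $X_0$;
\item[(C2)] $B>0$ on $X_u$;
\item[(C3)] whenever $B(x)\leq0$, some mode $l$ satisfies $c_i^\top f_l(x)<-\lambda B(x)$ for all $i$ with $\varphi_i(x)=B(x)$.
\end{description}
Our polyhedral constructions satisfy these conditions. Our negative results hold under a weaker requirement, which we now define.

A continuous function $B:\Real^n\to\Real$ is \emph{piecewise affine} with pieces $\varphi_1,\ldots,\varphi_k$ if it agrees with one of them at each point. Its \emph{rank} is $\dim\spn\{c_1,\ldots,c_k\}\leq k$. Let $D_i$ be the closure of the interior of $\{B=\varphi_i\}$. Piece $i$ is \emph{active} at $x$ if $x\in D_i$ (``essentially active'' in~\cite{scholtes}). Put
\begin{align*}
I(x)&=\{i\mid x\in D_i\}, & Z&=\{B=0\},\\
C(x)&=\spn\{c_i\mid i\in I(x)\}, & \CI(B)&=\{B\leq0\},
\end{align*}
and $E_x=x+C(x)^\perp$. Mode $l$ \emph{works} at $x\in Z$ if $c_i^\top f_l(x)<0$ for all $i\in I(x)$.

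\begin{defn}[Barrier]\label{def:barrier}
A piecewise affine function $B$ is a \emph{barrier} if $\CI(B)\neq\emptyset$, $B>0$ on $X_u$, and some mode works at each point of $Z$. It \emph{certifies} the states in $\CI(B)$. It is a \emph{max barrier} or a \emph{min barrier} if it is the maximum or the minimum of its pieces.
\end{defn}

Every CBF satisfying (C1)--(C3), for any $\lambda$, is a barrier. As in~\cite{kbs}, a \emph{min-max barrier} is the minimum of finitely many max and min barriers, called its components. Each component is checked separately, and the certified region is the union of their regions.

We seek the least number of pieces with which a barrier can certify a state that is not statically safe.

\begin{exmp}
Let $n\geq6$, $m=2$ and $X_u=\{x_1\geq1\}$. Let $\dot x_1=\dot x_2=x_3-1$ in mode~1 and $\dot x_1=\dot x_2=-x_3-1$ in mode~2. Then $\max(x_1,x_2)$ is a barrier that has a corner and needs both modes. Now add $\varepsilon x_4$ to $\dot x_1$ in mode~1, with $\varepsilon\neq0$. No mode works where $(x_1,\ldots,x_4)=(0,0,-2,4/\varepsilon)$. One might hope to repair this by tilting the pieces. Theorem~\ref{thm:main} shows that, after a generic perturbation, no two-piece barrier with a corner needs both modes.
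\end{exmp}

\section{Structure of Piecewise Affine Barriers}\label{sec:structure}

The results of this section hold for every system.

\subsection{Active Pieces}

\begin{lem}\label{lem:local}
Let $B$ be piecewise affine and $x\in\Real^n$. Then $I(x)\neq\emptyset$, and there is an open ball $U$ around $x$ such that
\begin{enumerate}
\item $I(y)\subseteq I(x)$ and $B(y)\in\{\varphi_i(y)\mid i\in I(x)\}$ for all $y\in U$;
\item $I(y)=I(x)$ and $B(y)=B(x)$ for all $y\in U\cap E_x$.
\end{enumerate}
\end{lem}
\begin{pf}
The finitely many closed sets $\{B=\varphi_i\}$ cover $\Real^n$, so the union of their interiors is dense. Hence the $D_i$ cover $\Real^n$. Any ball $U$ that misses $D_i$ for all $i\notin I(x)$ satisfies (1).

Let $y=x+u\in U$ with $u\perp C(x)$. For $x'$ near $x$, the segment from $x'$ to $x'+u$ lies in $U$. On this segment $B$ is continuous and, by (1), takes finitely many values. Thus $B(x'+u)=B(x')$. Also $\varphi_i(x'+u)=\varphi_i(x')$ for $i\in I(x)$. So translation by $u$ maps interior points of $\{B=\varphi_i\}$ near $x$ to interior points near $y$. This gives $I(x)\subseteq I(y)$ and proves (2).
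\end{pf}

\begin{lem}\label{lem:spread}
Let $x\in Z$ and let $H\subseteq E_x$ be a convex set containing $x$. Suppose that $C(y)=C(x)$ for every $y\in H\cap Z$ with $I(y)\supseteq I(x)$. Then $H\subseteq Z$, and $I(y)=I(x)$ for all $y\in H$.
\end{lem}
\begin{pf}
The set $H'=\{y\in H\cap Z\mid I(y)\supseteq I(x)\}$ contains $x$ and is closed in $H$. If $y\in H'$, then $E_y=E_x$. By Lemma~\ref{lem:local}(2), $B$ and $I$ are then constant near $y$ in $H$. So $H'$ is also open in $H$. Since $H$ is connected, $H'=H$ and $I$ is constant on $H$.
\end{pf}

\subsection{Invariance and Static Safety}

Let $B$ be a barrier. Then $Z\neq\emptyset$, and every gradient active on $Z$ is nonzero. By Lemma~\ref{lem:local}(1), if mode $l$ works at $x\in Z$, then every smooth curve $\gamma$ with $\gamma(0)=x$ and $\dot\gamma(0)=f_l(x)$ satisfies
\begin{equation}\label{eq:enter}
B(\gamma(t))<0\quad\text{for all small }t>0.
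\end{equation}
The viability theorem~\cite{aubin} states the following for our systems. If $K$ is closed and, at each $x\in K$, some $f_\mu(x)$ lies in the contingent cone of $K$, then from each point of $K$ some trajectory stays in $K$ forever. By~\eqref{eq:enter}, this applies to $K=\CI(B)$.

\begin{lem}\label{lem:static}
Let $B$ be a barrier.
\begin{enumerate}
\item If mode $l$ works on all of $Z$, then $\CI(B)$ is forward invariant under $\dot x=f_l(x)$.
\item If $Z$ is a finite union of parallel hyperplanes, then their normal is an eigenvector of $A_\mu^\top$ for some $\mu\in\Delta$. If moreover $X_u$ is convex, then every state in $\CI(B)$ is statically safe.
\end{enumerate}
\end{lem}
\begin{pf}
(1) Suppose that a solution from $\CI(B)$ has $B>0$ at some time. The last earlier time at which $B=0$ contradicts~\eqref{eq:enter}.

(2) Fix $x\in\CI(B)$. Let $\Omega$ be a component of $\Real^n\setminus Z$ that meets $X_u$. It is an open slab or half-space on which $B>0$, and it contains $X_u$ if $X_u$ is convex. Since $x\notin\Omega$, some hyperplane $H=\{c^\top y=d\}\subseteq Z$ bounding $\Omega$ satisfies $c^\top x\leq d<c^\top y$ for all $y\in\Omega$.

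By~\eqref{eq:enter}, a mode $l$ that works at $y\in H$ has $c^\top f_l(y)\leq0$. So the affine subspace $\{(c^\top f_l(y))_{l\in[m]}\mid y\in H\}$ misses the open positive orthant. Separating the two sets gives $\mu\in\Delta$ with $c^\top f_\mu\leq0$ on $H$. An affine function that is bounded above on $H$ is constant there. Hence
\[
c^\top f_\mu(y)=\nu\,(c^\top y-d)+\beta\qquad(y\in\Real^n)
\]
for some $\nu\in\Real$ and $\beta\leq0$. Thus $A_\mu^\top c=\nu c$, and the half-space $\{c^\top y\leq d\}$ is forward invariant under $f_\mu$. This half-space contains $x$ and misses $\Omega$.
\end{pf}

\subsection{Covering an Affine Subspace}

We use Rado's theorem~\cite{rado}: finitely many finite sets of vectors admit linearly independent representatives, one from each set, if and only if any $j$ of the sets together span at least $j$ dimensions.

\begin{lem}\label{lem:cover}
Let $C$ be a subspace and $E$ a translate of $C^\perp$. For $l$ in a finite set $J$, let
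\[
S_l=\{y\in E\mid a^\top y+\beta<0\ \text{for all }(a,\beta)\in\Gamma_l\},
\]
where $\Gamma_l$ is finite. Let $V_l$ be the span of the vectors $a$ occurring in $\Gamma_l$. If the $S_l$ cover $E$ and no proper subfamily does, then
\[
\dim\Big(C+\sum_{l\in J}V_l\Big)\leq\dim C+|J|-1 .
\]
\end{lem}
\begin{pf}
For $J'\subseteq J$, put $N_{J'}=C+\sum_{l\in J'}V_l$ and $\delta(J')=|J'|-\dim N_{J'}+\dim C$. Let $J_1$ maximize $\delta$, and suppose that $J_1\neq J$.

For every $J'\subseteq J\setminus J_1$, the inequality $\delta(J_1\cup J')\leq\delta(J_1)$ says that $\sum_{l\in J'}V_l$ has dimension at least $|J'|$ modulo $N_{J_1}$. By Rado's theorem, we can pick $(a_l,\beta_l)\in\Gamma_l$ for $l\in J\setminus J_1$ so that the $a_l$ are independent modulo $N_{J_1}$.

By minimality, some $x\in E$ lies in no $S_l$ with $l\in J_1$. The same is then true of every point of $x+N_{J_1}^\perp\subseteq E$. The functionals $a_l$ are independent on $N_{J_1}^\perp$. So one such point $y$ has $a_l^\top y+\beta_l=1$ for all $l\in J\setminus J_1$. This point is not covered, a contradiction.

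Hence $J$ is the only maximizer, and $\delta(J)>\delta(\emptyset)=0$.
\end{pf}

\section{Lower Bound for Generic Systems}\label{sec:lower}

Throughout this section, $n\geq m+4$.

\subsection{Generic Systems}

Write $M_l=A_l^\top$ and $M_JC=\sum_{j\in J}M_jC$ for $J\subseteq[m]$. A subspace $W$ is \emph{small} if $\dim W<n-m$, and \emph{$l$-invariant} if $M_lW\subseteq W$.

\begin{defn}[Generic System]\label{def:generic}
The system $\Pi$ is \emph{generic} if its matrices satisfy the following.
\begin{description}
\item[(P0)] Each $A_l$ has $n$ distinct complex eigenvalues.
\item[(P1)] If $C$ is a small subspace, $\dim C\geq2$ and $|J|\geq2$, then
\[\dim(C+M_JC)\geq\dim C+|J|.\]
\item[(P2)] If $l\neq j$, $W$ is $l$-invariant, $W'$ is $j$-invariant and $W+W'\neq\Real^n$, then $W\cap W'=\{0\}$.
\item[(P3)] Let $C$ be a subspace of a small $l$-invariant subspace, let $0\neq c\in C$, and put $C^+=C+\Real M_lc$. Then every nonempty $J\subseteq[m]\setminus\{l\}$ satisfies
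\[\dim(C^++M_JC)\geq\dim C^++|J|.\]
\end{description}
\end{defn}

\begin{prop}\label{prop:generic}
The tuples $(A_1,\ldots,A_m)$ that violate one of (P0)--(P3) lie in a proper algebraic subset of $\Real^{mn^2}$.
\end{prop}

The proof is in Appendix~\ref{app:generic}. The generic systems thus contain an open dense set of full measure. Genericity does not involve the offsets $b_l$, the set $X_u$ or the barrier.

\subsection{Barriers of Small Rank}

\begin{thm}\label{thm:main}
Let $n\geq m+4$, let $\Pi$ be generic, and let $B$ be a barrier of rank less than $n-m$. Then at least one of the following holds.
\begin{description}
\item[(a)] $Z$ is a finite union of parallel hyperplanes, and all gradients active on $Z$ are normal to them.
\item[(b)] One mode $l$ works on all of $Z$, and all gradients active on $Z$ lie in a small $l$-invariant subspace.
\end{description}
\end{thm}
\begin{pf}
Call $x\in Z$ \emph{maximal} if $C(x)$ is not strictly contained in $C(y)$ for any $y\in Z$. Every $C(y)$ with $y\in Z$ is contained in $C(x)$ for some maximal $x$. For $x\in Z$ and $j\in[m]$, put
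\[
S_j(x)=\{y\in E_x\mid c_i^\top f_j(y)<0\ \text{for all }i\in I(x)\}.
\]
The normals of these inequalities span $M_jC(x)$.

\noindent\textbf{Step 1: Maximal points.} If $x$ is maximal, Lemma~\ref{lem:spread} applies with $H=E_x$. So $E_x\subseteq Z$, and $I$ is constant on $E_x$. It follows that
\begin{equation}\label{eq:meet}
C(x)\cap C(x')\neq\{0\}\quad\text{for all maximal }x,x'.
\end{equation}
Indeed, otherwise $C(x)^\perp+C(x')^\perp=\Real^n$, so $E_x$ and $E_{x'}$ share a point $y$. Then $C(x)=C(y)=C(x')$, and this space would be zero.

Suppose that $C(x)$ is a line for some maximal $x$. By~\eqref{eq:meet}, it lies in $C(x')$ for every maximal $x'$. By the maximality of $x$, the two spaces are equal. So $C(y)=C(x)$ for all $y\in Z$, and every $y\in Z$ is maximal. Thus $Z$ is the union of the parallel hyperplanes $E_y$. Each of them is the zero set of a piece, and (a) holds. From now on, assume that $\dim C(x)\geq2$ for all maximal $x$.

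\noindent\textbf{Step 2: Choice of the mode.} Let $x$ be maximal. By Step~1, the sets $S_j(x)$ cover $E_x$. For a minimal subcover $J$, Lemma~\ref{lem:cover} gives
\[
\dim\big(C(x)+M_JC(x)\big)\leq\dim C(x)+|J|-1 .
\]
The space $C(x)$ is small, so (P1) forces $J=\{l\}$ for some $l$. The inequality then says that $C(x)$ is $l$-invariant.

All the spaces $C(x)$ lie in the small subspace $\spn\{c_1,\ldots,c_k\}$. By~\eqref{eq:meet} and (P2), the mode $l$ is therefore the same for all maximal $x$. The sum $W$ of their spaces $C(x)$ is small and $l$-invariant, and it contains $C(y)$ for every $y\in Z$.

\noindent\textbf{Step 3: This mode works everywhere.} Suppose not. Among the points of $Z$ where $l$ does not work, choose $x$ so that $C=C(x)$ has the largest dimension. Some gradient $c$ active at $x$ satisfies $g(x)\geq0$, where $g(y)=c^\top f_l(y)$. Let
\[
H=\{y\in E_x\mid g(y)\geq0\}.
\]
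If $y\in H\cap Z$ and $I(y)\supseteq I(x)$, then $l$ does not work at $y$, so $C(y)=C$ by the choice of $x$. By Lemma~\ref{lem:spread}, $H\subseteq Z$ and $I$ is constant on $H$. At each point of $H$, some mode other than $l$ must work. Hence $E_x$ is covered by the sets $S_j(x)$ with $j\neq l$, together with
\[
S'=\{y\in E_x\mid g(y)<0\}.
\]
Take a minimal subcover, and let $J\subseteq[m]\setminus\{l\}$ index the sets $S_j(x)$ in it. Since $x\notin S'$, the set $J$ is nonempty. Put $C^+=C+\Real M_lc$. We claim that
\begin{equation}\label{eq:violate}
\dim(C^++M_JC)\leq\dim C^++|J|-1 .
\end{equation}
If $S'$ belongs to the subcover, then it is nonempty, so $g$ is not constant on $E_x$. Thus $M_lc\notin C$ and $\dim C^+=\dim C+1$. Lemma~\ref{lem:cover}, applied to these $|J|+1$ sets, gives~\eqref{eq:violate}.

Otherwise, Lemma~\ref{lem:cover} shows that $M_JC$ has dimension at most $|J|-1$ modulo $C$. The same bound holds modulo $C^+$, which again gives~\eqref{eq:violate}.

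Since $C\subseteq W$, inequality~\eqref{eq:violate} contradicts (P3). So (b) holds.
\end{pf}

Combining the theorem with Lemma~\ref{lem:static} gives the lower bound.

\begin{cor}\label{cor:static}
Let $n\geq m+4$, let $\Pi$ be generic, and let $X_u$ be convex. Every state certified by a barrier of rank less than $n-m$ is statically safe. In particular, a min-max barrier whose components each have fewer than $n-m$ pieces certifies only statically safe states, however many components it has.
\end{cor}

Only the rank matters here. The corollary thus also covers feedforward ReLU networks of any depth that satisfy Def.~\ref{def:barrier} and have fewer than $n-m$ neurons in the first hidden layer.

The tree search of~\cite{kbs} discards any region of coefficient space that does not contain a ball of a prescribed radius. Below the threshold, the set of solutions contains no ball at all.

\begin{cor}
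Let $n\geq m+4$, let $\Pi$ be generic, and let $k<n-m$. The coefficient vectors $(c_i,d_i)_{i\in[k]}$ of the max and min barriers lie in a proper algebraic subset of $\Real^{k(n+1)}$.
\end{cor}
\begin{pf}
In case (b), some $c_i$ lies in a small invariant subspace of a mode. By (P0) there are finitely many of these. In case (a), some $c=c_i$ is an eigenvector of some $A_\mu^\top$, so $c,M_1c,\ldots,M_mc$ are dependent. This algebraic condition fails for at least one $c$. Indeed, by (P0) some $1$-invariant plane contains a nonzero vector $c$ that is not an eigenvector of $M_1$. Apply (P3) with $C=\Real c$ and $J=[m]\setminus\{1\}$.
\end{pf}

\begin{rem}
Strictness in (C3) is not the cause of the bound. Let $K\neq\Real^n$ be a full-dimensional polyhedron with fewer than $n-m$ facets. Suppose that from each point of $K$ some single mode stays in $K$ for a positive time. Let $B$ be the maximum of the facet functions. Lemma~\ref{lem:cover} and Steps 1--3 remain valid with $\leq0$ in place of $<0$, and $>0$ in place of $\geq0$. So for generic $\Pi$, either $K$ is a half-space or a slab, or, by Nagumo's theorem, it is invariant under one mode.
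\end{rem}

\section{Sharpness of the Threshold}\label{sec:sharp}

We now show that neither the bound $n-m$ nor the hypothesis $n\geq m+4$ can be improved.

\begin{thm}\label{thm:sharp}
Let $m\geq2$. Assume that $k=n-m\geq2$, or that $k=2$ and $n=m+3$. There are a state $x_0$, a closed cube $X_u$ and a nonempty open set of systems such that, for each system in this set,
\begin{enumerate}
\item $x_0$ is not statically safe;
\item some maximum of $k$ affine functions satisfies (C1)--(C3) with $X_0=\{x_0\}$, for every $\lambda\geq0$.
\end{enumerate}
\end{thm}
\begin{pf}
Put $q=n-k-m+1\in\{1,2\}$, and write $x=(z,w,v)\in\Real^k\times\Real^{m-1}\times\Real^q$.

\noindent\textbf{Step 1: A nominal system.} In $\Real^{m-1}$, let $p_l=2m\,e_l$ for $l<m$ and $p_m=-2m\one$. Then
\begin{equation}\label{eq:simplex}
\min_l\,p_l^\top w\leq-2\|w\|_\infty .
\end{equation}
To see this, write the minimum as $-2ms$. We have $s\geq0$ because $\sum_lp_l=0$. Also $w_j\geq-s$ for all $j$ and $\sum_jw_j\leq s$, so $\|w\|_\infty\leq ms$.

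For a constant $N>0$, let mode $l$ of $\Pi_0$ be
\begin{align*}
\dot z&=(\one^\top z+p_l^\top w-1)\one+w_1e_1,\\
\dot w&=Ne_1,\qquad\dot v=0 .
\end{align*}
Let $B(x)=\max_iz_i$. If $B(x)\leq0$, a mode attaining the minimum in~\eqref{eq:simplex} gives
\begin{equation}\label{eq:margin}
\dot z_i\leq-\|z\|_1-\|w\|_\infty-1\quad\text{for all }i\in[k].
\end{equation}

\noindent\textbf{Step 2: All constant mixtures fail.} Define $\theta$ by $\int_0^1(t-\theta)e^{-kt}dt=0$. The weight $e^{-kt}$ is decreasing, so $\theta<1/2$. Let $x_0=(-\one,-N\theta e_1,0)$.

Under a constant $\mu$ we have $w(t)=N(t-\theta)e_1$, and $\sigma=\one^\top z$ satisfies $\dot\sigma=k\sigma-k+a_\mu w_1$ for a constant $a_\mu$. By the choice of $\theta$, the value $\sigma(1)$ depends on neither $\mu$ nor $N$. For $i\geq2$ we have $\dot z_1-\dot z_i=w_1$, so
\[
z_1(1)-z_i(1)=N(\tfrac12-\theta).
\]
Hence $x^*=x(1)$ is the same for all $\mu$, and
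\[
kz_1(1)=\sigma(1)+(k-1)N(\tfrac12-\theta).
\]
Fix $N$ so that $z_1(1)\geq2$, and let $X_u=\{x\mid\|x-x^*\|_\infty\leq1\}$. Then $B(x_0)=-1$ and $B\geq1$ on $X_u$. Since $\Delta$ is compact, (1) holds on an open neighborhood $\mathcal U$ of $\Pi_0$.

\noindent\textbf{Step 3: An open set of systems.} Let $\mathcal H$ be the linear space of systems in which $\dot z$ does not depend on $v$ in any mode. For $\Pi\in\mathcal H$ near $\Pi_0$, inequality~\eqref{eq:margin} holds with its right side halved. So $B$ satisfies (C3) for $\Pi$, for every $\lambda\geq0$.

For invertible $G$, let $\Psi(G,\Pi)$ be the system with modes $(GA_lG^{-1},Gb_l)$. Then $B\circ G^{-1}$ satisfies (C3) for $\Psi(G,\Pi)$. It satisfies (C1) and (C2) when $G$ is near the identity $\mathrm{Id}$, because $X_u$ is compact.

By Lemma~\ref{lem:rank} in Appendix~\ref{app:rank}, there is $\Pi_1\in\mathcal H\cap\mathcal U$, as close to $\Pi_0$ as we wish, such that the derivative of $\Psi$ on $\mathrm{GL}_n\times\mathcal H$ is onto at $(\mathrm{Id},\Pi_1)$. By the submersion theorem, the image of each neighborhood of $(\mathrm{Id},\Pi_1)$ contains a neighborhood of $\Pi_1$ in the space of all systems. Hence (1) and (2) both hold near $\Pi_1$.
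\end{pf}

Let $k^*(n,m)$ be the least $k$ for which the following systems do not form a null set: those for which, for some convex $X_u$, a barrier with $k$ pieces certifies a state that is not statically safe. One piece never suffices, by Lemma~\ref{lem:static}(2). Corollary~\ref{cor:static} and Theorem~\ref{thm:sharp} now give the exact value.

\begin{cor}
For $m\geq2$,
\[
k^*(n,m)=\begin{cases}2&\text{if }n\in\{m+2,\,m+3\},\\ n-m&\text{if }n\geq m+4.\end{cases}
\]
\end{cor}

\section{Systems With No Min-Max Barrier}\label{sec:none}

Theorem~\ref{thm:main} leaves open the option of using many pieces. We now give dynamics that force a max barrier to have rank at most two, however many pieces it has.

Let $n=2p+2\geq m+4$. Identify $\Real^n$ with $\mathbb C^{p+1}$, with coordinates $x=(z,y_1,\ldots,y_p)$. Let mode $l$ of $\Pi_0$ be
\begin{equation}\label{eq:spiral}
\begin{aligned}
\dot z&=(\im-\tfrac1{10})z+(-1)^l,\\
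\dot y_j&=(1+(2j-1)\im)\,y_j\qquad(j\in[p]).
\end{aligned}
\end{equation}
Put $x_0=(0,20,\ldots,20)$ and $x_\pm=x_0\pm(10,0,\ldots,0)$. Fix $R$ such that all trajectories of $\Pi_0$ from these three points have norm at most $R-1$ on $[0,2\pi]$. In real coordinates, the unsafe set is the box
\[
X_u=\{x\in[-R,R]^n\mid\re z\geq\tfrac13\}.
\]

\begin{thm}\label{thm:none}
Let $m\geq2$ and let $n\geq m+4$ be even. There is a neighborhood $\mathcal U$ of the system $\Pi_0$ in~\eqref{eq:spiral} such that the following hold.
\begin{enumerate}
\item For $\Pi_0$, a maximum of $32$ affine functions satisfies (C1)--(C3) with $X_0=\{x_0\}$ and $\lambda=5$.
\item Every $\Pi\in\mathcal U$ admits a convex quadratic function $Q$ with $Q(x_0)<0$, $Q>0$ on $X_u$, and $\min_l\nabla Q^\top f_l<-5Q$ wherever $Q\leq0$.
\item For generic $\Pi\in\mathcal U$, no min, max or min-max barrier certifies $x_0$, whatever its number of pieces.
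\end{enumerate}
\end{thm}
\begin{pf}
(1) Take $\varphi_j=\re(e^{-\im j\pi/16}z)-\frac14$ for $j\in[32]$. Conditions (C1) and (C2) are immediate. At $z\neq0$, the maximum is attained by one piece or by two cyclically consecutive pieces. For such a piece, write $e^{-\im j\pi/16}z=\alpha+\im\beta$. Then $|\beta|\leq\alpha\tan(\pi/32)<\alpha/10$, and
\[
\dot\varphi_j=-\beta-\alpha/10+(-1)^l\cos(j\pi/16).
\]
Consecutive cosines never have opposite signs. So mode~1 or mode~2 makes $\dot\varphi_j<0$ for all maximizing pieces. At $z=0$ we have $\dot\varphi_j\leq1<5/4=-5B$.

(2) The eigenvalue $\im-\frac1{10}$ of the nominal matrix is simple. So for $\Pi$ near $\Pi_0$, there is a real-linear map $\zeta:\Real^n\to\mathbb C$, close to $z$, such that $\dot\zeta=\vartheta\zeta+\eta$ along $\bar f=(f_1+f_2)/2$. Here $\vartheta$ is close to $\im-\frac1{10}$ and $\eta$ is close to $0$. Let $Q=|\zeta|^2-\frac1{16}$. It has the required signs at $x_0$ and on the compact set $X_u$. Moreover,
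\[
\nabla Q^\top\bar f+5Q=(5+2\re\vartheta)|\zeta|^2+2\re(\bar\zeta\eta)-\tfrac5{16}.
\]
On $|\zeta|\leq\frac14$, this is at most $-\frac1{80}$ for $\Pi_0$, so it is negative for $\Pi$ near $\Pi_0$. At each point, one of $f_1,f_2$ does at least as well as $\bar f$.

(3) Let $\delta=1/(10(1+R))$. Shrink $\mathcal U$ so that no $A_\mu$ has a real eigenvalue. By Gr\"onwall's inequality, we may also assume that
\begin{equation}\label{eq:close}
\|x(t)-\tilde x(t)\|\leq\delta(1+\|x(0)\|),\quad0\leq t\leq2\pi,
\end{equation}
whenever $x$ and $\tilde x$ are trajectories of $\Pi\in\mathcal U$ and $\Pi_0$ with the same initial state and the same $\mu(\cdot)$. From $x_0$ and $x_\pm$, the error is at most $\frac1{10}$, and $\|x(t)\|\leq R$.

Let $\Lambda$ multiply $z$ by $e^{-\pi/10}$ and each $y_j$ by $e^\pi$. All frequencies in~\eqref{eq:spiral} are odd, so $\|\tilde x(\pi)+\Lambda x(0)\|\leq\pi$. Hence every trajectory of $\Pi$ satisfies
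\begin{equation}\label{eq:half}
\|x(\pi)+\Lambda x(0)\|\leq4+\delta\|x(0)\|.
\end{equation}
It suffices to exclude min barriers and max barriers.

\noindent\textbf{Min barriers.} We have $x_+\in X_u$. Every trajectory from $x_-$ has
\[
\re z(\pi)\geq10e^{-\pi/10}-\pi-\tfrac1{10}>\tfrac13,
\]
and so it meets $X_u$. By the viability theorem, every barrier is positive at both $x_+$ and $x_-$. A min barrier is concave, so it is positive at their midpoint $x_0$.

\noindent\textbf{Max barriers.} Suppose that $B$ is a max barrier and $x_0\in K=\CI(B)$. Let $C=\spn\{c_1,\ldots,c_k\}$, and let
\[
L=\{u\mid c_i^\top u\leq0\text{ for all }i\}
\]
be the recession cone of $K$.

\emph{The cone $L$ is a subspace.} Otherwise, take $v\in L$ with $-v\notin L$, and let $v'$ be the projection of $-v$ onto $L$. The unit vector $u$ in the direction of $v+v'$ lies in $L$, and it has nonnegative inner product with all of $L$. So $u^\top x$ is bounded below on the polyhedron $K$. For $s>0$, take a trajectory in $K$ from $x_0+su$. By~\eqref{eq:half},
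\[
u^\top x(\pi)\leq-(e^{-\pi/10}-\delta)s+O(1),
\]
which tends to $-\infty$ as $s\to\infty$. This is a contradiction.

Thus $L=C^\perp$. The set $K_0=K\cap C$ is compact, and the orthogonal projection $P$ onto $C$ maps $K$ into $K_0$.

\emph{The rank is at most two.} Suppose that $\dim C\geq3$. Then $Y=C\cap\{z=0\}$ is nonzero and has codimension at most two in $C$. The operator $T=P\Lambda|_C$ is symmetric and positive definite, and it acts on $Y$ as multiplication by $e^\pi>7$. It has at most two other eigenvalues. So for some $\tau\in\{2,4,6\}$, it has no eigenvalue in $(\tau-1,\tau+1)$.

Split $x\in C$ as $x'+x''$ along the eigenvalues at least $\tau+1$ and at most $\tau-1$, respectively. Put
\[
h(x)=\|x'\|-\|x''\|/R .
\]
Let $x$ maximize $h$ on $K_0$. Follow a trajectory in $K$ from $x$, and let $\hat x=Px(\pi)\in K_0$. By~\eqref{eq:half}, $\hat x=-Tx+e$ with $\|e\|\leq4+\delta\|x\|$. Therefore
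\begin{align*}
h(x)\geq h(\hat x)&\geq(\tau+1)\|x'\|-\tfrac{\tau-1}{R}\|x''\|-2\|e\|\\
&\geq\tau h(x)+(\tfrac1R-2\delta)\|x\|-8\\
&\geq\tau h(x)-8 .
\end{align*}
Since $\tau\geq2$, we get $h\leq8$ on $K_0$.

Now take a unit vector $u=(0,u_1,\ldots,u_p)\in Y$ and a trajectory $x(\cdot)$ in $K$ from $x_0$. The corresponding nominal trajectory satisfies
\[
e^{-t}u^\top\tilde x(t)=20\sum_j\re\big(\bar u_je^{\im(2j-1)t}\big).
\]
The right side has mean square $200$ over $[0,2\pi]$. By~\eqref{eq:close}, some $t\in[0,2\pi]$ therefore has $|u^\top x(t)|\geq\sqrt{200}-\frac1{10}>14$. Since $Tu=e^\pi u$ and $\|x(t)\|\leq R$, we get $h(Px(t))>13$. This contradiction shows that $\dim C\leq2$.

\emph{Neither case of Theorem~\ref{thm:main} can hold.} The theorem applies because $2<n-m$. By Lemma~\ref{lem:static}, case (a) would give some $A_\mu$ a real eigenvalue, and case (b) would make $x_0$ safe under one mode. But under mode $l$ of $\Pi_0$, starting from $x_0$,
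\begin{align*}
\re z(\tfrac\pi2)&=(-1)^l\,\frac{0.1+e^{-\pi/20}}{1.01},\\
\re z(\tfrac{3\pi}2)&=(-1)^l\,\frac{0.1-e^{-3\pi/20}}{1.01}.
\end{align*}
The first value exceeds $\frac12$ for even $l$, and the second exceeds $\frac12$ for odd $l$. By~\eqref{eq:close}, every mode of $\Pi$ drives $x_0$ into $X_u$. So $B$ does not exist.
\end{pf}

\section{Conclusion}

For generic systems with $n\geq m+4$ and a convex unsafe set, unions of barriers with fewer than $n-m$ pieces do no better than constant mixtures of the modes, and this threshold is exact. For even $n$ in this range, there is also an open set of systems where min-max barriers of every size miss a state that a quadratic CBF certifies.

The results have three limits. They do not apply to non-generic models, such as those whose modes share one matrix. They use the requirement of~\cite{kbs} that one mode serve all active pieces, at each point of an unbounded zero level set. Finally, Theorem~\ref{thm:none} does not exclude barriers of high rank that are neither convex nor concave. A method that hopes to do more with few pieces in high dimension must therefore exploit structure in the model or weaken the condition at the corners.

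\appendix

\section{Dimension Counts for Generic Systems}\label{app:generic}

We prove Proposition~\ref{prop:generic} using standard facts on semialgebraic sets~\cite{bcr}. The violating tuples form a semialgebraic set by the Tarski--Seidenberg theorem. A semialgebraic null set lies in a proper algebraic subset. So it suffices to show that each property fails only on a null set.

We use the following principle. Consider a semialgebraic family of linear subspaces of a fixed codimension. If that codimension exceeds the dimension of the parameter set, then the union of the subspaces is a null set. Recall also that the $r$-dimensional subspaces of $\Real^n$ form a manifold of dimension $r(n-r)$.

\noindent\textbf{(P0):} The discriminant is a nonzero polynomial. Note that a matrix with distinct eigenvalues has finitely many invariant subspaces.

\noindent\textbf{(P1):} Fix $J$ and $r=\dim C$, and put $j=|J|$. A violation gives a subspace $V\supseteq C$ of dimension $r+j-1$ that contains $M_JC$. Its codimension is $s=n-r-j+1\geq2$. The pairs $(C,V)$ depend on $r(n-r)+(j-1)s$ parameters. Each pair imposes $jrs$ independent linear conditions on the matrices. Since $n-r=s+j-1$, the number of conditions minus the number of parameters is
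\[
(j-1)\big((r-1)(s-1)-1\big).
\]
This is positive unless $r=s=2$. That case is excluded because $r+s\geq n-m+1\geq5$.

\noindent\textbf{(P2):} By Fubini's theorem, we may fix $A_l$ with distinct eigenvalues, and one of its finitely many subspaces $W$. Fix $r=\dim W'$. A violation means that
\[
\dim(W+W')<\min(n,\dim W+r).
\]
A general $r$-dimensional subspace attains this minimum, so the violating $W'$ depend on fewer than $r(n-r)$ parameters. The inclusion $M_jW'\subseteq W'$ imposes $r(n-r)$ independent conditions on $A_j$.

\noindent\textbf{(P3):} Again fix $A_l$ and a small $l$-invariant subspace $W$, of dimension $w\leq n-m-1$. Fix $J$, $r=\dim C$ and $\dim C^+\in\{r,r+1\}$, and put $j=|J|\leq m-1$. A violation with $C\subseteq W$ gives a subspace $V\supseteq C^+$ of dimension $\dim C^++j-1$ that contains $M_JC$. Its codimension $s$ satisfies
\[
s\geq n-r-j\geq w-r+2 .
\]
The pair $(C,\Real c)$ determines $C^+$. So the triples $(C,\Real c,V)$ depend on at most
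\[
r(w-r)+(r-1)+(j-1)s
\]
parameters. Each triple imposes $jrs$ independent conditions on the matrices indexed by $J$. Since $jr-(j-1)\geq r$, the number of conditions minus the number of parameters is at least
\[
rs-r(w-r)-(r-1)\geq r+1>0 .
\]
This completes the proof.

\section{Rank of the Change of Coordinates}\label{app:rank}

We keep the notation of the proof of Theorem~\ref{thm:sharp}. There, either $q=1$ or $q=k=2$.

\begin{lem}\label{lem:rank}
For a dense set of $\Pi\in\mathcal H$, the derivative of $\Psi:\mathrm{GL}_n\times\mathcal H\to\Real^{m(n^2+n)}$ at $(\mathrm{Id},\Pi)$ is onto.
\end{lem}
\begin{pf}
Use superscripts for blocks, so that $\mathcal H$ is defined by $A_l^{zv}=0$ for all $l$. The image of the derivative contains $\mathcal H$. Moving $G$ in a direction $X$ changes $A_l$ by $XA_l-A_lX$, whose $zv$ block is
\[
F_l=\begin{bmatrix}X^{zw}&X^{zv}\end{bmatrix}\begin{bmatrix}A_l^{wv}\\A_l^{vv}\end{bmatrix}
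-\begin{bmatrix}A_l^{zz}&A_l^{zw}\end{bmatrix}\begin{bmatrix}X^{zv}\\X^{wv}\end{bmatrix}.
\]
We need the map $X\mapsto(F_1,\ldots,F_m)$ to be onto. Its minors are polynomials in $\Pi$, so it suffices to find one $\Pi\in\mathcal H$ for which it is onto.

\noindent\textbf{Case $q=1$.} Take $A_l^{zz}=0$ and $A_l^{zw}=0$, and let the column formed by $A_l^{wv}$ and $A_l^{vv}$ be $e_l\in\Real^m$. Then $F_l$ is the $l$-th column of $[X^{zw}\ X^{zv}]$, and the map is onto.

\noindent\textbf{Case $q=k=2$.} Take $A_l^{vv}=0$. Let $[A_l^{zz}\ A_l^{zw}]$ have rows $e_l^\top$ and $e_{l+1}^\top$, of length $m+1$. Let $A_l^{wv}$ have columns $e_l$ and $l\,e_{l-1}$ in $\Real^{m-1}$, where $e_0=e_m=0$ in that space.

Denote the columns of $X^{zw}$ by $(\alpha_l,\beta_l)^\top$ for $l\in[m-1]$, and set $\alpha_l=\beta_l=0$ for $l\in\{0,m\}$. Let $g_1,\ldots,g_{m+1}$ be the rows of $X^{zv}$ followed by those of $X^{wv}$. These are $4m$ scalar unknowns, and the target has dimension $4m$. It thus suffices to show that they vanish when all $F_l=0$, that is, when
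\[
g_l=(\alpha_l,\,l\alpha_{l-1}),\quad g_{l+1}=(\beta_l,\,l\beta_{l-1})\qquad(l\in[m]).
\]
For $l\in[m-1]$, the two expressions for $g_{l+1}$ give
\[
\beta_l=\alpha_{l+1},\qquad(l+1)\alpha_l=l\beta_{l-1}.
\]
For $l=1$, this yields $\alpha_1=0$. For $2\leq l\leq m-1$, it yields $(l+1)\alpha_l=l\alpha_l$, so $\alpha_l=0$. Hence all $\beta_l$ and all $g_l$ vanish as well.
\end{pf}

\end{document}
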